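# Acceleration without a Given Prox-function: Randomization Is Necessary and Sufficient for Quadratic Risks in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods (AGM) converge linearly in an arbitrary norm, at a cost proportional to the square root of the condition number, when the empirical risk is strongly convex with respect to a known prox-function. We determine how far this assumption can be relaxed for quadratic risks. Suppose the risk is only known to be smooth and strongly convex in a given norm on $\mathbb R^n$, with condition number $\kappa$. We construct norms of polynomial dimension in which every deterministic method has worst-case relative error at least $\frac12\big(\frac{\kappa-1}{\kappa+1}\big)^{2N}$ after $N$ gradient queries. This unaccelerated rate is tight up to a factor of 8 in the error. In contrast, in every norm a randomized method learns from $O(\sqrt\kappa\,\ln^2(n\kappa)\ln\kappa)$ queries a quadratic prox-function with almost the same condition number, which restores the accelerated rate. Randomization thus gives a nearly quadratic speedup. We also prove that a power of $\ln n$ is unavoidable.

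## 1. Introduction

Many learning problems minimize a regularized risk
$$J(x)=f(x)+\Psi(x),\qquad x\in\mathbb R^n, \tag{1}$$
where the regularizer $\Psi$ is explicit and the empirical risk $f$ is accessed through its gradient. A strength of Nesterov's accelerated gradient methods (AGM) is that smoothness can be measured in whichever norm suits the data [1]. Zhang, Saha and Vishwanathan [2] obtained linear convergence in this generality. They take a prox-function $d$ that is $\sigma$-strongly convex in the norm, and assume that $\nabla f$ is $L$-Lipschitz and $f-\lambda_1d$ is convex. Their methods then need $O(\sqrt{L/(\sigma\lambda_1)}\ln\frac1\epsilon)$ gradients.

The two terms of (1) are treated differently in that theory. By Remark 1 of [2], strong convexity of $\Psi$ can be exploited even if it holds only with respect to the *norm*. Strong convexity of $f$ must hold with respect to the *prox-function*. Later analyses in general norms likewise rely on an explicit strongly convex function [3, 4]. Section 5.6 of [2] suggests a possible remedy, by fitting a prox-function to the data with a few power iterations in a special case. We ask whether Remark 1 extends to $f$, and whether a suitable prox-function can always be learned from gradients.

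We answer both questions for quadratic risks such as least squares. After scaling, these are
$$f(x)=\tfrac12x^\top Hx-\langle b,x\rangle,\qquad \|x\|^2\le x^\top Hx\le\kappa\|x\|^2\quad\forall x, \tag{2}$$
where the norm and $\kappa$ are known but $H$ and $b$ are not. Any fixed matrix that satisfies (2) preconditions $H$ to condition number $\kappa^2$, and this gives $O(\kappa\ln\frac1\epsilon)$ queries. In the Euclidean norm, order $\sqrt\kappa$ queries are necessary for deterministic [5] and randomized [6] methods. To our knowledge, neither exponent has been improved for (2) in arbitrary norms.

Our first contribution is an algorithm that learns the prox-function. In any norm it uses $O(\sqrt\kappa\ln^2(n\kappa)\ln\kappa)$ random queries and returns a Euclidean norm in which (2) holds with *almost the same two constants*. Its updates are Jacobians of the proximal map of the squared norm, evaluated at random points. A Gaussian interpolation argument shows that each one is a descent direction, in expectation, for a smoothed condition number.

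Our second contribution shows that the randomness is indispensable. For deterministic methods the worst norm *squares the condition number exactly*, already in polynomial dimension. Our third shows that randomized methods suffer the same loss in exponential dimension. Table 1 collects the results.

| Methods | Norm | Relative error after $N$ queries |
|---|---|---|
| Deterministic (classical) | every norm | $\le4\big(\frac{\kappa-1}{\kappa+1}\big)^{2N}$ |
| Randomized (Theorem 5) | every norm | $\le4\big(\frac{e^\delta\sqrt\kappa-1}{e^\delta\sqrt\kappa+1}\big)^{2(N-N_0)}$ |
| Deterministic (Theorem 9) | some norm, polynomial $n$ | $\ge\frac12\big(\frac{\kappa-1}{\kappa+1}\big)^{2N}$ |
| Randomized (Theorem 11) | some norm, exponential $n$ | $\ge\frac12\big(\frac{\kappa-1}{\kappa+1}\big)^{2N}$ |

*Table 1. Worst-case bounds for (2). Here $\delta\in(0,1]$ is any constant and $N\ge N_0=O(\sqrt\kappa\ln^2(n\kappa)\ln\kappa)$. The randomized bounds hold with probability at least $0.9$.*

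Failures of acceleration are known for smooth convex functions on $\ell_\infty$ balls [7] and under relative smoothness [8]. Those hard instances are smoothed maxima rather than quadratics. Recent lower bounds for strong convexity in $\ell_p$ concern mismatched norms [9] or function-value oracles [10]. The closest algorithmic work is [11], which recovers preconditioners from a prescribed dictionary of matrices. We share its use of a spectral potential and a homotopy, but in our problem no dictionary is given.

Our lower bounds use the classical resisting oracle [5], a norm modelled on James's tree space [12], and the information recursion of [13] for matrices masked by Gaussian noise.

**Outline of the paper.** Section 2 fixes the model. Section 3 presents the randomized algorithm, and Section 4 proves the lower bounds. Section 5 draws the consequences for regularized risk minimization. The standard tools we use are stated in Appendix A.

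## 2. Preliminaries

Throughout, $\kappa\ge2$ and $\rho:=\frac{\kappa-1}{\kappa+1}$. Let $\mathcal H$ be the set of symmetric matrices that satisfy (2), which we assume to be nonempty.

A query at any point $x$ returns $f(x)$ and $\nabla f(x)$. Only queries are counted, and no linear span assumption is made. A randomized method is a measurable function of the answers and an independent seed. One query at $0$ reveals $b$, and afterwards each product with $H$ costs one query. For $b\ne0$ and $x^*=H^{-1}b$, the relative error of an output $\hat x$ is
$$\operatorname{err}(\hat x):=\frac{f(\hat x)-f(x^*)}{f(0)-f(x^*)}=\frac{(\hat x-x^*)^\top H(\hat x-x^*)}{b^\top H^{-1}b}.$$

The first property follows directly from the definitions.

**Property 1.** *The set $\mathcal H$ is convex, and $H\preceq\kappa H'$ for all $H,H'\in\mathcal H$. Conversely, let $\mathcal G$ be a nonempty family of positive definite matrices with $H\preceq\kappa H'$ for all $H,H'\in\mathcal G$. Then $\|x\|^2:=\kappa^{-1}\sup_{H\in\mathcal G}x^\top Hx$ defines a norm for which $\mathcal G\subseteq\mathcal H$.*

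The second is the standard guarantee for the preconditioned Chebyshev iteration [14].

**Property 2.** *If $M\succ0$ and $c>1$ are known and $M\preceq H\preceq cM$, then a deterministic method attains $\operatorname{err}\le4\big(\frac{\sqrt c-1}{\sqrt c+1}\big)^{2N}$ with $N$ queries.*

Taking $M=H_0/\kappa$ for any $H_0\in\mathcal H$, with $c=\kappa^2$, gives the first row of Table 1.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The symbol $\|\cdot\|$ is reserved for the norm in (2). All constants in $O(\cdot)$ are absolute.

## 3. Learning the Prox-function

Fix a tolerance $\delta\in(0,1]$ and a failure probability $\beta\in(0,1)$. Let $\Lambda:=\ln\frac{n\kappa}{\delta\beta}$, let $p$ be the least even integer with $p\ge100\Lambda/\delta$, and set
$$\gamma:=\tanh\frac\delta4\in\Big[\frac\delta5,\frac14\Big],\qquad K:=\lceil16p\gamma^{-2}\ln\kappa\rceil,\qquad W:=ne^{\delta p/2}.$$
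Define $0=s_0<\dots<s_K=1$ by
$$\ell(s_k)=\Big(\frac{2k}K-1\Big)\ln\kappa,\qquad\text{where }\ \ell(s):=\ln\frac{1+s(\kappa-1)}{\kappa-s(\kappa-1)}.$$
The method is shown in Algorithm 1. The polynomial $\varphi$ approximates $a^{-p/2}$ and is supplied by Lemma 1.

> **Algorithm 1.** Learning a quadratic prox-function.
>
> 1. Pick any $H_0\in\mathcal H$ and set $R_0\leftarrow H_0^{-1/2}$.
> 2. **For** $k=0,\dots,K-1$, do steps 3 to 7.
> 3. Denote $H_k:=(1-s_k)H_0+s_kH$ and $A_k:=R_k^\top H_kR_k$. A product with $A_k$ costs one query.
> 4. Draw independently $\xi,\xi'\sim\mathcal N(0,I)$ and $t$ uniform in $[0,1]$.
> 5. Set $y_k\leftarrow\sqrt t\,(A_k/\kappa)^{p/2}\xi+\sqrt{1-t}\,\varphi(A_k)\xi'$.
> 6. Set $X_k\leftarrow I-2\nabla P_k(y_k)$, where $P_k(y):=\arg\min_x\{\|R_kx\|^2+|x-y|^2\}$.
> 7. Set $R_{k+1}\leftarrow R_k\exp\big(-\frac{\gamma}{4p}X_k\big)$.
> 8. **Return** $M:=(R_KR_K^\top)^{-1}$.

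The point $y_k$ has a density. So by Fact A.1, the Jacobian in step 6 almost surely exists and is symmetric, with $-I\preceq X_k\preceq I$.

The algorithm deforms the known matrix $H_0$ into $H_K=H$ and tries to keep the spectrum of $A_k$ near $[1,\kappa]$ on the way. We measure this for $k=0,\dots,K$ by
$$\Phi(A):=\operatorname{tr}(A/\kappa)^p+\operatorname{tr}A^{-p},\qquad\Phi_k:=\Phi(A_k).$$
Let $\mathbb E_k$ denote expectation given the rounds before round $k$. Our goal is the relationship
$$\mathbb E_k\Phi_{k+1}\le\Big(1-\frac{\gamma^2}8\Big)\Phi_k+4\gamma W\qquad\text{whenever }\Phi_k\le e^{\delta p}. \tag{3}$$
The condition $\Phi_k\le e^{\delta p}$ places the spectrum of $A_k$ in $[e^{-\delta},e^\delta\kappa]\subset[\frac13,3\kappa]$. We first show that negative powers are cheap on this interval, and that the deformation is slow.

**Lemma 1.** *There is a real polynomial $\varphi$ of degree $O(p\sqrt\kappa)$ with $|\varphi(a)^2-a^{-p}|\le1$ on $[\frac13,3\kappa]$.*

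*Proof.* Take the ellipse with foci $\frac13$ and $3\kappa$ whose leftmost point is $\frac16$. Its Bernstein parameter satisfies $\frac12(\varrho+\varrho^{-1})\ge1+\frac1{9\kappa}$, so $\varrho\ge1+\frac1{3\sqrt\kappa}$. Inside it, $a^{-p/2}$ is analytic and bounded by $6^{p/2}$. By Fact A.4, degree $O(\sqrt\kappa(p+\ln\kappa))=O(p\sqrt\kappa)$ gives uniform error at most $3^{-p/2-1}$. Since $a^{-p/2}\le3^{p/2}$ on the interval, the claim follows. ∎

**Lemma 2.** *With $\nu:=\gamma^2/(8p)$, we have $e^{-\nu}H_k\preceq H_{k+1}\preceq e^\nu H_k$.*

*Proof.* In a suitable basis, $H_0=I$ and $H$ is diagonal with entries $\mu\in[1/\kappa,\kappa]$. The entries of $(1-s)H_0+sH$ have logarithmic derivative $\frac{\mu-1}{1+s(\mu-1)}$ in $s$. This increases with $\mu$, so it lies between $-\frac{\kappa-1}{\kappa-s(\kappa-1)}$ and $\frac{\kappa-1}{1+s(\kappa-1)}$. Its absolute value is therefore at most $\ell'(s)$. Finally, $\ell(s_{k+1})-\ell(s_k)=2\ln\kappa/K\le\nu$. ∎

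The next lemma is the central step. Up to a factor, the gradient of $\Phi$ under a change of $R_k$ is $\Sigma_+-\Sigma_-$, where
$$\Sigma_+:=(A_k/\kappa)^p,\qquad\Sigma_-:=A_k^{-p}.$$
This matrix can have high rank, so one sample cannot estimate it. However, the known norm distinguishes vectors of too much curvature from vectors of too little. Gaussian interpolation converts that nonlinear test into a matrix correlated with the gradient.

**Lemma 3.** *If $\Phi_k\le e^{\delta p}$, then $\mathbb E_k\operatorname{tr}\big(X_k(\Sigma_+-\Sigma_-)\big)\ge\gamma\Phi_k-6W$.*

*Proof.* Write $A=A_k$ and define
$$F(y):=2\min_x\{\|R_kx\|^2+|x-y|^2\}-|y|^2 .$$
By Fact A.1, $\nabla F(y)=2(y-2P_k(y))$ is Lipschitz, and $X_k=\frac12\nabla^2F(y_k)$.

If $\|R_kx\|^2$ were replaced by a positive definite form $x^\top Bx$, then $F(y)$ would equal $y^\top(B-I)(B+I)^{-1}y$. Since $H_k\in\mathcal H$, we have $x^\top Ax/\kappa\le\|R_kx\|^2\le x^\top Ax$. The minimum is monotone in the function being minimized, so
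$$y^\top(A-\kappa I)(A+\kappa I)^{-1}y\ \le\ F(y)\ \le\ y^\top(A-I)(A+I)^{-1}y. \tag{4}$$

Let $\tilde\Sigma:=\varphi(A)^2$. By Lemma 1, $\|\tilde\Sigma-\Sigma_-\|_{\rm op}\le1$. Given $t$, the point $y_k$ has law $\mathcal N(0,t\Sigma_++(1-t)\tilde\Sigma)$. Let $r$ range over the $2n$ eigenvalues of $A/\kappa$ and $A^{-1}$, so that $\Phi_k=\sum_rr^p$. Then
$$
\begin{aligned}
\mathbb E_k\operatorname{tr}\big(X_k(\Sigma_+-\Sigma_-)\big)
&\overset{(a)}{\ge}\mathbb E_k\operatorname{tr}\big(X_k(\Sigma_+-\tilde\Sigma)\big)-n\\
&\overset{(b)}{=}\mathbb E_{y\sim\mathcal N(0,\Sigma_+)}F(y)-\mathbb E_{y\sim\mathcal N(0,\tilde\Sigma)}F(y)-n\\
&\overset{(c)}{\ge}\sum_r r^p\,\frac{r-1}{r+1}-2n\\
&\overset{(d)}{\ge}\gamma\Phi_k-4W-2n .
\end{aligned}
$$
Step (a) uses $\|X_k\|_{\rm op}\le1$, and (b) is Fact A.2. Step (c) applies (4) and then replaces $\tilde\Sigma$ by $\Sigma_-$, which costs at most another $n$.

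For (d), if $r\ge e^{\delta/2}$ then $\frac{r-1}{r+1}\ge\gamma$. Otherwise $r^p\big(\gamma-\frac{r-1}{r+1}\big)\le2e^{\delta p/2}$. The lemma follows since $n\le W$. ∎

**Lemma 4 (Eq (3)).** *Relationship (3) holds for $k=0,\dots,K-1$.*

*Proof.* Let $B:=\exp(-\frac\gamma{4p}X_k)$. Applying Fact A.3 to both terms of $\Phi$, and then $e^u\le1+u+u^2$ for $|u|\le1$, gives
$$
\begin{aligned}
\Phi(BA_kB)&\le\operatorname{tr}\big(\Sigma_+e^{-\gamma X_k/2}\big)+\operatorname{tr}\big(\Sigma_-e^{\gamma X_k/2}\big)\\
&\le\Big(1+\frac{\gamma^2}4\Big)\Phi_k-\frac\gamma2\operatorname{tr}\big(X_k(\Sigma_+-\Sigma_-)\big).
\end{aligned}
$$
By Lemma 3, the expectation is at most $(1-\gamma^2/4)\Phi_k+3\gamma W$.

By Lemma 2, the ordered eigenvalues of $A_{k+1}$ and of $BA_kB=R_{k+1}^\top H_kR_{k+1}$ agree within a factor $e^\nu$. Hence $\Phi_{k+1}\le e^{\gamma^2/8}\Phi(BA_kB)$. We conclude with $(1-2u)e^u\le1-u$ and $3e^u\le4$ for $u=\gamma^2/8$. ∎

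Lemmas 1 and 4 together yield the guarantee.

**Theorem 5.** *For every norm on $\mathbb R^n$ and every $H\in\mathcal H$, Algorithm 1 makes*
$$O\Big(\delta^{-4}\sqrt\kappa\,\ln^2\frac{n\kappa}{\delta\beta}\,\ln\kappa\Big)$$
*queries, and with probability at least $1-\beta$ its output satisfies*
$$e^{-\delta}M\preceq H\preceq e^\delta\kappa M. \tag{5}$$

*Proof.* Each round costs $p/2+\deg\varphi=O(p\sqrt\kappa)$ queries. Multiplying by $K$ gives the stated count.

Let $\mathcal E_k$ be the event that $\Phi_j\le e^{\delta p}$ for all $j<k$, and put $z_k:=\mathbb E[\Phi_k\mathbf 1_{\mathcal E_k}]$. Since $A_0=I$, we have $z_0=\Phi_0\le2n\le e^{\delta p}$. The event $\mathcal E_{k+1}\subseteq\mathcal E_k$ is determined before round $k$, so (3) gives
$$z_{k+1}\le(1-\gamma^2/8)z_k+4\gamma W.$$
By induction, $z_k\le32W/\gamma$. We apply Markov's inequality at the first violation and use $K\le17p\gamma^{-2}\ln\kappa$, $\gamma\ge\delta/5$ and $ue^{-u/4}\le2$:
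$$\Pr\big(\exists k\le K:\Phi_k>e^{\delta p}\big)\le\frac{32Kn}{\gamma}e^{-\delta p/2}\le2^{18}\delta^{-4}n\kappa\,e^{-\delta p/4}\le\beta.$$
The last step holds because $\delta p/4\ge25\Lambda$ and $\Lambda\ge\ln2$. Outside this event, the spectrum of $A_K=R_K^\top HR_K$ lies in $[e^{-\delta},e^\delta\kappa]$, which is (5). ∎

Property 2 with $c=e^{2\delta}\kappa$ now gives the second row of Table 1.

### 3.1 Notes on the Implementation

The matrix $H_0$ depends only on the norm and $\kappa$, so choosing it needs no queries. For $\ell_q$ and Schatten norms a multiple of the identity will do, because we can average any member of the convex set $\mathcal H$ over the symmetries of the norm.

Step 6 does not involve $f$ either. If $\frac12\|\cdot\|^2$ is twice continuously differentiable near $R_kP_k(y_k)$, with Hessian $G$ there, then $\nabla P_k(y_k)=(I+R_k^\top GR_k)^{-1}$. In that case steps 6 and 7 amount to one proximal problem and dense linear algebra.

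## 4. Lower Bounds

By Property 1, it suffices to build a hard family of matrices that are pairwise comparable within a factor $\kappa$. Each member will be a tridiagonal chain with condition number close to $\kappa^2$ when the chain is long. Two arbitrary rotations of such a chain are not comparable in this sense. We show that they are comparable if they share an initial segment and then separate for good.

Fix the number of queries $N\ge1$ and set
$$T:=N+1,\qquad\eta:=\frac1{64N\kappa^2},\qquad\kappa_0:=\frac{\kappa}{1+1/(8N)},\qquad\rho_0:=\frac{\kappa_0-1}{\kappa_0+1}.$$
We have $\kappa_0\ge16/9$. For $s\ge16/9$, the derivative of $\ln\frac{s-1}{s+1}$ with respect to $\ln s$ is $\frac{2s}{s^2-1}\le2$. Hence
$$\rho_0^{2N}\ge e^{-1/2}\rho^{2N}. \tag{6}$$

### 4.1 Chains that branch

Define $a,c>0$ by $a+c=\kappa_0^{1/2}$ and $a-c=\kappa_0^{-1/2}$. Then $a^2-c^2=1$ and $c/a=\rho_0$. For $y\in\mathbb R^T$ and $1\le l\le T$, let
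$$Q_l(y):=y_1^2+\sum_{k=2}^l(ay_k-cy_{k-1})^2,\qquad S_l(y):=\sum_{k=l+1}^T(ay_k-cy_{k-1})^2.$$
Let $C$ be the symmetric tridiagonal matrix with $y^\top Cy=Q_T(y)=Q_l(y)+S_l(y)$.

**Lemma 6.** *For $1\le l\le T$, we have $Q_l(y)\ge y_l^2$ and*
$$\frac1{\kappa_0}\Big(|y_{>l}|^2-\frac{\kappa_0-1}2y_l^2\Big)\le S_l(y)\le\kappa_0|y_{>l}|^2+\frac{\kappa_0-1}2y_l^2 .$$
*Moreover, $\kappa_0^{-1}I\preceq C\preceq\kappa_0I$.*

*Proof.* The identity $t^2+(as-ct)^2=s^2+(at-cs)^2$ gives $Q_l\ge y_l^2$ by induction on $l$. Next,
$$(a-c)(as^2-ct^2)\le(as-ct)^2\le(a+c)(as^2+ct^2),$$
because the two gaps equal $ac(s-t)^2$ and $ac(s+t)^2$. Summing over $(s,t)=(y_k,y_{k-1})$ for $k>l$ bounds $S_l$ as claimed. The bounds on $C$ follow from the case $l=1$. ∎

Split $\mathbb R^n$ into $T$ blocks of dimension $m$. A *frame* is a matrix $U=(u_1,\dots,u_T)$ whose column $u_k$ is a unit vector in block $k$. Define
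$$H_U:=I+U(C-I)U^\top,\qquad x_U:=\sum_k\rho_0^{k-1}u_k.$$
At $y_k=\rho_0^{k-1}$, every term $ay_k-cy_{k-1}$ vanishes, so $Cy=(1,0,\dots,0)^\top$. Together with Lemma 6, this gives
$$H_Ux_U=u_1,\qquad u_1^\top H_U^{-1}u_1=1,\qquad h^\top H_Uh\ge\max\Big\{\langle u_T,h\rangle^2,\ \frac{|h|^2}\kappa\Big\}\quad\forall h. \tag{7}$$

**Lemma 7.** *Suppose that for some $0\le l\le T$, we have $u_k'=u_k$ for $k\le l$ and $u_k'\perp u_k$ for $k>l$. Then $H_U\preceq\kappa_0H_{U'}$.*

*Proof.* Let $y=U^\top x$ and $y'=U'^\top x$, and let $w$ be the component of $x$ orthogonal to both frames. For $l\ge1$,
$$
\begin{aligned}
x^\top H_Ux&=Q_l(y)+S_l(y)+|y'_{>l}|^2+|w|^2,\\
x^\top H_{U'}x&=Q_l(y)+|y_{>l}|^2+S_l(y')+|w|^2 .
\end{aligned}
$$
Since $y_l'=y_l$, Lemma 6 bounds both $\kappa_0|y_{>l}|^2-S_l(y)$ and $\kappa_0S_l(y')-|y'_{>l}|^2$ from below by $-\frac{\kappa_0-1}2y_l^2$. Therefore
$$x^\top(\kappa_0H_{U'}-H_U)x\ge(\kappa_0-1)\big(Q_l(y)-y_l^2\big)\ge0.$$
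For $l=0$, the two forms are $y^\top Cy+|y'|^2+|w|^2$ and $|y|^2+y'^\top Cy'+|w|^2$, and the bounds on $C$ suffice. ∎

We need a version that tolerates errors. Call a family of frames *branching* if, for any two members $U,U'$, there is an $l$ such that $|u_k-u_k'|\le\eta$ for $k\le l$ and $|\langle u_k,u_k'\rangle|\le\eta$ for $k>l$. We will also use the following elementary fact.

**Property 3.** *Suppose a unit vector has a component of length $s<1$ in a subspace. Removing that component and normalizing moves the vector by $(2-2\sqrt{1-s^2})^{1/2}\le\sqrt2\,s$.*

**Lemma 8.** *For every branching family there is a norm such that $H_U+E\in\mathcal H$ for all members $U$ and all symmetric $E$ with $\|E\|_{\rm op}\le\eta$.*

*Proof.* Let $H=H_U+E$ and $H'=H_{U'}+E'$ be two such matrices. By (7), both are at least $I/(2\kappa)$.

By Property 3, there is a frame $\tilde U$ such that $(U,\tilde U)$ satisfies the hypothesis of Lemma 7 and $|\tilde u_k-u_k'|\le\sqrt2\eta$ for all $k$. The columns lie in different blocks, so $\|\tilde U-U'\|_{\rm op}\le\sqrt2\eta$. As $\|C-I\|_{\rm op}\le\kappa$, we get $\|H_{\tilde U}-H_{U'}\|_{\rm op}\le3\kappa\eta$. Hence
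$$H\preceq\kappa_0H_{\tilde U}+\eta I\preceq\kappa_0\big(H'+(3\kappa+2)\eta I\big)\preceq\kappa_0(1+8\kappa^2\eta)H'=\kappa H'.$$
Property 1 now provides the norm. ∎

### 4.2 Deterministic methods

Our frames will follow the paths of a tree. The method knows the whole tree, because it knows the norm, but it does not know the path.

**Theorem 9.** *For all $\kappa\ge2$ and $N\ge1$, there is a norm on $\mathbb R^n$, with $n=O(N^7\kappa^8)$, that has the following property. For every deterministic method making $N$ queries, some $f$ of the form (2) forces*
$$\operatorname{err}(\hat x)\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2N}.$$

*Proof.* Let $q$ be the least power of two with $q\ge18T/\eta^2$, and index the coordinates of each block by $\mathbb F_q^2$. Then $n=Tq^2=O(N^7\kappa^8)$.

The nodes of the tree at level $k\le T$ are the words $v=(v_1,\dots,v_k)\in\mathbb F_q^k$. Following [15], let $e_v$ be the normalized indicator, in block $k$, of the graph of the polynomial $v_1z^{k-1}+\dots+v_k$. The $q$ children of a node have disjoint graphs, so their vectors are orthonormal. Two distinct polynomials at one level agree at fewer than $T$ points, so their vectors have inner product in $[0,T/q]\subseteq[0,\eta/3]$.

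Take all frames whose columns lie within $\eta/3$ of the vectors along some path from the root to a leaf. This family is branching, with $l$ the length of the common prefix of the two paths. We use the norm that Lemma 8 assigns to it.

Let $x_1,\dots,x_N$ be the queries, and put $x_T:=\hat x$. The adversary chooses $u_k$ after seeing $x_k$. Let $\Pi$ project onto the span of the block-$k$ parts of $x_1,\dots,x_k$. Its rank is at most $T$, so some child $v$ of the current node has $|\Pi e_v|^2\le T/q$. The adversary moves to $v$ and lets $u_k$ be the normalization of $e_v-\Pi e_v$. By Property 3, $|u_k-e_v|\le\sqrt{2T/q}\le\eta/3$. So the final frame belongs to the family, and $u_j\perp x_k$ for all $j\ge k$.

Let $f(x)=\frac12x^\top H_Ux-\langle u_1,x\rangle$. The vector $U^\top x_k$ is supported on its first $k-1$ entries, and $C$ is tridiagonal. Hence $f(x_k)$ and $\nabla f(x_k)$ depend only on $u_1,\dots,u_k$, and the adversary can answer each query consistently with the final $f$. Finally, $\langle u_T,\hat x\rangle=0$, so (7) and (6) give
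$$\operatorname{err}(\hat x)\ge\langle u_T,\hat x-x_U\rangle^2=\rho_0^{2N}\ge\tfrac12\rho^{2N}.\qquad∎$$

### 4.3 Randomized methods

A random query overlaps slightly with every hidden direction, and repeated multiplication amplifies the overlap. We now show that a little Gaussian noise in $H$ limits the speed of this amplification. For that we need a tree whose children point in many more directions.

**Lemma 10.** *Let $D:=\eta^2m/(20T)$, and suppose $D\ge c_0\ln(T/\eta)$ for a large absolute constant $c_0$. Consider the tree of depth $T$ with $B:=\lceil e^{3D}\rceil$ children per internal node. Each node $v$ at a level $k\ge1$ can be given a unit vector $e_v$ in block $k$ such that:*

1. *$|\langle e_v,e_{v'}\rangle|\le\eta$ for distinct nodes at the same level;*
2. *for every $w$ with $|w|\le1$, the average of $\exp(D\langle e_v,w\rangle^2)$ over the children of any internal node is at most $4$.*

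*Proof.* Give each $e_v$ independent uniform entries $\pm m^{-1/2}$ in its block. By Hoeffding's inequality, condition 1 fails with probability at most $2TB^{2T}e^{-10DT}<\frac12$.

For condition 2, we may assume that $w$ lies in the relevant block. For fixed $w$, the subgaussian moment bound gives $\mathbb E\exp(D\langle e_v,w\rangle^2)\le(1-2D/m)^{-1/2}\le\sqrt2$. These variables lie in $[0,e^D]$, so the average of $B$ of them exceeds $2$ with probability at most $\exp(-e^D/2)$.

We take a union bound over at most $TB^T$ nodes and over a $\frac1{4D}$-net of the unit ball, of size at most $(1+8D)^m$. The logarithm of the number of events is $O(T\eta^{-2}D\ln D)$, so for large $c_0$ the total failure probability is below $\frac12$. Passing from the net to an arbitrary $w$ changes each exponent by at most $\frac12$, and $2e^{1/2}<4$. ∎

**Theorem 11.** *For all $\kappa\ge2$ and $N\ge1$, there is a norm on $\mathbb R^n$, with $\ln n=O(N\ln(N\kappa)+N^2/\kappa)$, that has the following property. For every randomized method making $N$ queries, some $f$ of the form (2) forces $\operatorname{err}(\hat x)\ge\frac12\rho^{2N}$ with probability at least $0.9$.*

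*Proof.* Set
$$\tau:=\frac{\eta\rho_0^N}3,\qquad\Gamma:=\frac{10T^3\kappa^2}{\tau^2\eta^2}.$$
Choose the least $m$ for which Lemma 10 applies and
$$D\ge200\,(96\kappa)^2\rho_0^{-2N}(1+\Gamma)^N. \tag{8}$$
Since $\ln(1/\rho_0)=O(1/\kappa)$, the dimension $n=Tm$ is as stated. The frames read along the paths of the tree form a branching family, and we use its norm from Lemma 8.

*The random instance.* Draw a uniform path $v^0,\dots,v^T$ from the root, and let $U$ be its frame. Independently, let $G=(Z+Z^\top)/\sqrt{2n}$, where $Z$ has independent standard Gaussian entries. Put $H=H_U+\tau G$ and $b=u_1$. With probability at least $0.99$ we have $\|G\|_{\rm op}\le3$ (Fact A.5), and then $H\in\mathcal H$.

Fix the seed of the method. By Gram–Schmidt, we may assume that it asks for products $r_k=Hx_k$ with orthonormal $x_1,\dots,x_N$. After query $k$ we also reveal $v^k$, which in particular reveals $b$. Define the conditional mutual information
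$$I_k:=I(v^T;r_1,\dots,r_k\mid v^k),\qquad I_0=0.$$

*Information bounds overlap.* Let $w$ be a function of $(v^k,r_{\le k})$ with $|w|\le1$, and let $j>k$. Given $v^k$, the law of $u_j$ is a mixture of uniform laws on sets of siblings. So condition 2 of Lemma 10 and Fact A.6(i) give
$$\mathbb E\langle u_j,w\rangle^2\le(I_k+\ln4)/D. \tag{9}$$

*Overlap bounds new information.* The node $v^T$ determines $v^{k+1}$, which determines $v^k$. By the chain rule, $I(v^T;r_{\le k}\mid v^{k+1})\le I_k$, and hence
$$I_{k+1}\le I_k+I(v^T;r_{k+1}\mid v^{k+1},r_{\le k}).$$
Let $\Pi$ project onto the orthogonal complement of $x_1,\dots,x_k$. Since $H$ is symmetric, $(I-\Pi)r_{k+1}$ is determined by the earlier answers. By Fact A.5, given $(v^T,r_{\le k})$ the vector $\Pi r_{k+1}$ is Gaussian, with mean $\Pi H_Ux_{k+1}$ and covariance $\frac{\tau^2}n(\Pi+x_{k+1}x_{k+1}^\top)$.

Put $y=U^\top x_{k+1}$. We compare this law with the Gaussian that has the same covariance and mean
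$$\Pi\big(x_{k+1}+U(C-I)(y_1,\dots,y_k,0,\dots,0)^\top\big).$$
As $C$ is tridiagonal, the second law depends only on $(v^{k+1},r_{\le k})$. The two means differ by at most $\kappa|y_{>k}|$. So Fact A.6(ii) and (9) yield
$$I_{k+1}-I_k\le\frac{n\kappa^2}{2\tau^2}\,\mathbb E|y_{>k}|^2\le\frac{n\kappa^2T}{2\tau^2D}(I_k+\ln4)=\Gamma(I_k+\ln4).$$
Thus $I_N+\ln4\le2(1+\Gamma)^N$.

*The output is inaccurate.* Let $w=\hat x/(3\kappa)$ if $|\hat x|\le3\kappa$, and $w=0$ otherwise. By (8), (9) and Markov's inequality, with probability at least $0.99$,
$$|\hat x|>3\kappa\qquad\text{or}\qquad|\langle u_T,\hat x\rangle|\le\rho_0^N/32. \tag{10}$$
Assume (10) and $\|G\|_{\rm op}\le3$. Then $H\succeq(1-\kappa\eta)H_U\succeq\frac{127}{128}H_U$, so $|x^*|\le2\kappa$. Also,
$$|x^*-x_U|=|H^{-1}(\tau G)H_U^{-1}u_1|\le2\kappa^2\eta\rho_0^N\le\rho_0^N/32.$$
Let $h=\hat x-x^*$. In the first case of (10), $|h|\ge\kappa$. In the second, $|\langle u_T,h\rangle|\ge\frac{15}{16}\rho_0^N$. In both cases, (7) and (6) give
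$$\operatorname{err}(\hat x)\ge\Big(\frac{127}{128}\Big)^2h^\top H_Uh\ge\Big(\frac{127}{128}\cdot\frac{15}{16}\Big)^2e^{-1/2}\rho^{2N}\ge\frac12\rho^{2N}.$$
So for each seed, with probability at least $0.98$ the instance satisfies (2) and forces this error. Averaging over the seed produces a fixed instance with the claimed property. ∎

## 5. Application to Regularized Risk Minimization

We return to (1), with $f$ as in (2) and $\Psi$ proper, convex and lower semicontinuous with closed domain. Under the assumptions recalled in Section 1, the 1-memory method of [2, Section 4] started at $\bar x\in\operatorname{dom}\Psi$ satisfies
$$J(x_k)-J(x)\le\Big(\frac L\sigma-\lambda_1\Big)\Delta_d(x,\bar x)\Big(1-\sqrt{\frac{\sigma\lambda_1}L}\Big)^k\qquad\forall x\in\operatorname{dom}\Psi,$$
where $\Delta_d$ is the Bregman divergence of $d$.

When (5) holds, these assumptions are met in the norm $\sqrt{x^\top Mx}$ by $d(x)=\frac12x^\top Mx$, with $\sigma=1$, $\lambda_1=e^{-\delta}$ and $L=e^\delta\kappa$. Moreover, $\Delta_d(x,\bar x)\le\frac12e^\delta\kappa\|x-\bar x\|^2$. This extends Remark 1 of [2] from the regularizer to quadratic risks.

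**Corollary 12.** *With probability at least $1-\beta$, the prox-function learned by Algorithm 1 gives*
$$J(x_k)-J(x)\le\tfrac12e^{2\delta}\kappa^2\|x-\bar x\|^2\Big(1-\frac{e^{-\delta}}{\sqrt\kappa}\Big)^k$$
*simultaneously for all $b$, all $\Psi$, all $\bar x,x\in\operatorname{dom}\Psi$ and all $k\ge1$.*

So the learning cost is paid only once for a design matrix, however many responses and regularizers are tried.

The lower bounds apply already with $\Psi=0$. Take $N=\lfloor\kappa\rfloor$. Since $\rho^{2\kappa}\ge\frac1{81}$ for $\kappa\ge2$, Theorems 5, 9 and 11 give the following separation.

**Corollary 13.** *For every $\kappa\ge2$, there is a norm in dimension $O(\kappa^{15})$ in which relative error $\frac1{200}$ requires more than $\kappa$ deterministic queries, while $O(\sqrt\kappa\ln^3\kappa)$ randomized queries achieve it with probability $0.99$. Furthermore, a randomized bound of the form $\sqrt\kappa\,(\ln n)^{\alpha}\operatorname{polylog}\kappa$ for this task can hold in all norms only if $\alpha\ge\frac12$.*

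## 6. Discussion

For quadratic risks, the assumption of a known prox-function in [2] cannot be dropped by deterministic methods, and randomized methods can drop it at a polylogarithmic cost. The best power of $\ln n$ in that cost lies between $\frac12$ and $2$, and we have not determined it.

Our guarantees count gradient queries. They do not bound the arithmetic needed to handle a general norm, or to minimize the model with the learned prox-function. Algorithm 1 also relies on the Hessian being constant, and we make no claim of acceleration for other risks.

## Appendix A. Tools from Analysis and Probability

**Fact A.1 (Moreau envelope).** Let $g:\mathbb R^n\to\mathbb R$ be convex, and let $P(y)$ minimize $g(x)+|x-y|^2$. The minimum value has gradient $2(y-P(y))$ in $y$. The map $P$ is 1-Lipschitz and is the gradient of a convex function. Hence, almost everywhere, $\nabla P$ exists, is symmetric, and satisfies $0\preceq\nabla P\preceq I$.

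**Fact A.2 (Gaussian interpolation).** Let $F$ have a Lipschitz gradient, let $\Sigma_1\succ0$ and $\Sigma_0\succeq0$, and let $y_t\sim\mathcal N(0,t\Sigma_1+(1-t)\Sigma_0)$. Then
$$\mathbb EF(y_1)-\mathbb EF(y_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2F(y_t)(\Sigma_1-\Sigma_0)\big)\,dt.$$
This is the identity behind Slepian's inequality [16, Section 7.2]. To verify it at this regularity, note that for $t>0$ the density $\psi_t$ of $y_t$ satisfies $\partial_t\psi_t=\frac12\operatorname{tr}((\Sigma_1-\Sigma_0)\nabla^2\psi_t)$. Integrate by parts twice, and use the continuity of $\mathbb EF(y_t)$ at $t=0$.

**Fact A.3 (Lieb–Thirring inequality [17]).** For $A,B\succ0$ and $p\ge1$, we have $\operatorname{tr}(BAB)^p\le\operatorname{tr}(A^pB^{2p})$.

**Fact A.4 (Bernstein [18, Theorem 8.2]).** Suppose a function is analytic and bounded by $V$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its Chebyshev truncation of degree $k$ has error at most $2V\varrho^{-k}/(\varrho-1)$ on $[-1,1]$. Other intervals follow by an affine change of variable.

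**Fact A.5 (Gaussian orthogonal ensemble).** Let $Z$ and $G$ be as in Theorem 11. The bound $\Pr(\|Z\|_{\rm op}>2\sqrt n+s)\le e^{-s^2/2}$ implies $\Pr(\|G\|_{\rm op}>3)\le0.01$ for $n\ge1000$.

Let orthonormal vectors $x_1,x_2,\dots$ be chosen adaptively from the earlier products with $G$, and let $\Pi$ project onto the orthogonal complement of $x_1,\dots,x_k$. Given $Gx_1,\dots,Gx_k$, the vector $\Pi Gx_{k+1}$ has law $\mathcal N\big(0,\frac1n(\Pi+x_{k+1}x_{k+1}^\top)\big)$. This follows by induction from the orthogonal invariance of $G$ and the independence of its entries; see [13].

**Fact A.6 (Mutual information).** The following hold for random variables $V$ and $Y$, and also conditionally on a third variable.

(i) (Donsker–Varadhan.) If $g$ is bounded and $\mathbb E e^{g(V,y)}\le c$ for every fixed $y$, then $\mathbb E\,g(V,Y)\le I(V;Y)+\ln c$.

(ii) For any fixed law $Q$, we have $I(V;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid V}\,\|\,Q)$.
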